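# Large and moderate deviations for the maximal error of kernel-type estimators of the mean density: the role of the rose of directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a radial kernel, the pointwise limit theorems for the kernel-type estimator of the mean density of a Boolean model do not depend on how the grains are oriented. We show that the largest error over a window does. We consider $n$-dimensional Boolean models in $\mathbb R^d$ with continuous intensity and the usual regularity bounds, compactly supported Lipschitz kernels, and bandwidths for which $Nr_N^{d-n}/\log(1/r_N)$ has a limit in $(0,\infty]$. For smooth grains we prove a large deviation principle for the maximal error, with speed $\log(1/r_N)$. The rate function is determined by the kernel and by $d$ numbers at each point, the Harder–Narasimhan slopes of the rose of directions. An exact law of the logarithm, an Erdős–Rényi type law and the sharp first-order width of confidence bands follow. If the rose satisfies a subspace concentration inequality, rectifiability of the grains is enough. For every other rose and every finite $k$, the law of the logarithm has a strictly larger constant for some model with $C^k$-rectifiable grains, and we find the largest possible one.

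**MSC 2020 subject classifications:** 60D05, 60F10, 60F15, 62G20.

**Keywords and phrases:** Boolean models, mean density, rose of directions, law of the logarithm, large deviations, confidence bands.

**Contents:** 1. Introduction. 2. Preliminaries and notations. 3. Large and moderate deviations for the maximal error. 4. Statistical properties and confidence bands. 5. Noteworthy examples. 6. Discussion and concluding remarks. Appendix A: Proofs of the main theorems.

## 1. Introduction

A random system of fibres or surfaces is described, to first order, by its expected length or area per unit volume. For a random closed set $\Theta_n\subset\mathbb R^d$ of dimension $n<d$, this is the *mean density* $\lambda$, the Lebesgue density of the measure $\mathbb E[\mathscr H^n(\Theta_n\cap\cdot)]$. Given independent copies $\Theta_n^{(1)},\dots,\Theta_n^{(N)}$, Camerlenghi, Capasso and Villa [5] estimate it by

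$$
\widehat\lambda_N(x):=\frac1{Nr_N^d}\sum_{i=1}^N\int_{\Theta_n^{(i)}}\kappa\Big(\frac{x-y}{r_N}\Big)\mathscr H^n(\mathrm dy),
$$

where $\kappa$ is a radial probability density. For Boolean models, Camerlenghi and Villa [7] prove large and moderate deviation principles for $\widehat\lambda_N(x)$ at a fixed point $x$. Finitely many points are treated in [6], for the estimator based on the Minkowski content.

The tangent spaces of the grains appear in the rate functions of [7], but they cancel because $\kappa$ is radial (see Section 2.3). Thus, at a single point, parallel needles and circles with the same mean density are equally hard to estimate. We ask whether this remains true for the *largest* error over a window and, if not, which feature of the tangent spaces matters.

For random vectors ($n=0$) the maximal error is well understood. By the law of the logarithm of Stute [16], extended in [12, 15], its stochastic part is asymptotic to

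$$
\|\kappa\|_2\sqrt{\frac{2\log(1/r_N)}{Nr_N^d}}\;\max_x\sqrt{d\,\lambda(x)}.
$$

Critical bandwidths are studied in [8, 17], uniform deviation principles at faster speeds in [11], and rates for singular distributions in [13]. In the classical law, the factor $d$ counts the $r_N^{-d}$ almost independent values of the estimator. When $n\ge1$ this count can be wrong, since one grain affects the estimator at points that are far apart compared with $r_N$.

We attach to the distribution of the tangent spaces at $x$ certain numbers $\mu_1(x)\ge\dots\ge\mu_d(x)\ge0$ with sum $\lambda(x)$. Under the assumptions of Section 2.3, and for smooth grains, we prove that

$$
\sqrt{d\,\lambda(x)}\quad\text{must be replaced by}\quad\sqrt{\mu_1(x)}+\dots+\sqrt{\mu_d(x)}.
$$

For instance, consider smooth planar fibres, and let $p$ be the largest proportion of length having one common direction. The sum equals $\sqrt{2\lambda}$ if $p\le1/2$, and $\sqrt\lambda(\sqrt p+\sqrt{1-p})$ if $p\ge1/2$. This law is a consequence of a large deviation principle (Theorem 1). For grains of finite smoothness we give two-sided bounds (Theorem 2), and both are attained for every distribution of tangent spaces (Theorem 3). We know of no earlier exact asymptotics for the maximal error when $n\ge1$.

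The mechanism comes from the nonhierarchical random energy model of Bolthausen and Kistler [2], extended beyond Gaussian energies by Kistler and Sebastiani [14]. There, finitely many independent fields, each depending on a subset of the coordinates, behave like a hierarchical model along a chain of subsets. We borrow from these works the constrained second moment method and the form of the variational problem. Our setting has no coordinates or product structure: there is a continuum of tangent spaces, and the grains are curved or merely rectifiable. The main new step is a counting lemma for the translations along which rectifiable grains overlap themselves (Lemma 14).

Section 2 fixes the setting and Section 3 states the main theorems. Statistical consequences are in Section 4, examples in Section 5 and comments in Section 6. The main proofs are collected in Appendix A.

## 2. Preliminaries and notations

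Throughout, $1\le n<d$ and $m:=d-n$. We write $B_t(x)$ for a closed ball, $B_{\oplus t}$ for the closed $t$-neighbourhood of a set $B$, and $\mathbf G_n$ for the set of $n$-dimensional linear subspaces of $\mathbb R^d$. Large deviation principles (LDP) are understood as in [9].

### 2.1. Boolean models

Let $\mathbf K$ be a complete separable metric space with a probability measure $Q$. Let $\Phi$ be a Poisson process on $\mathbb R^d\times\mathbf K$ with intensity $\Lambda(\mathrm d\xi,\mathrm ds)=f(\xi,s)\,\mathrm d\xi\,Q(\mathrm ds)$, and put

$$
\Theta_n=\bigcup_{(\xi,s)\in\Phi}(\xi+Z(s)).
$$

The grain $Z(s)$ depends measurably on $s$, contains the origin, and is compact and countably $\mathscr H^n$-rectifiable. We use the conditions of [7], with $f(\cdot,s)$ now continuous everywhere.

**(A1)** There are closed sets $\Xi(s)\supseteq Z(s)$ and constants $\gamma,\tilde\gamma>0$ such that $\int\mathscr H^n(\Xi(s))Q(\mathrm ds)<\infty$ and
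$$\gamma t^n\le\mathscr H^n(\Xi(s)\cap B_t(y))\le\tilde\gamma t^n\qquad(y\in Z(s),\ 0<t<1).$$

**(A2)** Each $f(\cdot,s)$ is continuous. For every compact $B$ there is a function $\tilde\xi_B$ with $\int\mathscr H^n(\Xi(s))\tilde\xi_B(s)Q(\mathrm ds)<\infty$ such that $f(\cdot,s)\le\tilde\xi_B(s)$ on $B_{\oplus\operatorname{diam}Z(s)}$.

On the space $\Gamma:=\{(s,y):y\in Z(s)\}$ of pointed grains define

$$
\omega_x(\mathrm ds,\mathrm dy):=f(x-y,s)\,\mathscr H^n(\mathrm dy)\,Q(\mathrm ds).
$$

The mean density is $\lambda(x)=\omega_x(\Gamma)$, and almost surely distinct grains overlap in $\mathscr H^n$-null sets [18, Lemma 3 and Proposition 5]. By (A2), the map $x\mapsto\omega_x$ is continuous in total variation. See [19] for measurability questions.

The grains are *$C^k$-rectifiable* if, for $Q$-a.e. $s$, countably many $n$-dimensional $C^k$ submanifolds cover $\mathscr H^n$-almost all of $Z(s)$. This always holds for $k=1$ [10, 3.2.29]. We call the grains *smooth* if it holds for every $k$. Smooth grains may have boundaries, corners and crossings.

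### 2.2. The rose of directions and its slopes

At $\mathscr H^n$-a.e. $y\in Z(s)$ there is an approximate tangent space $\pi_yZ(s)\in\mathbf G_n$ [1, Theorem 2.83]. This means that the restriction of $\mathscr H^n$ to $(Z(s)-y)/t$ converges vaguely, as $t\to0$, to its restriction to $\pi_yZ(s)$. We fix a Borel version of $(s,y)\mapsto\pi_yZ(s)$. The image $\rho_x$ of $\omega_x$ under this map is the *rose of directions* at $x$. It has total mass $\lambda(x)$.

For a linear subspace $U\subseteq\mathbb R^d$ set

$$
F_U:=\{(s,y)\in\Gamma:(\pi_yZ(s))^\perp\subseteq U\},\qquad g_x(U):=\omega_x(F_U)=\rho_x\{V:V^\perp\subseteq U\}.
$$

Let $\hat g_x$ be the least concave function on $[0,d]$ with $\hat g_x(\dim U)\ge g_x(U)$ for all $U$. The *slopes* of $\rho_x$ are

$$
\mu_j(x):=\hat g_x(j)-\hat g_x(j-1),\qquad j=1,\dots,d.
$$

This is the Harder–Narasimhan construction; see, e.g., [4, Section 1.3]. The slopes are nonnegative, nonincreasing in $j$ and continuous in $x$, and they add up to $\lambda(x)$. They are all equal if and only if

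$$
\rho_x\{V:V^\perp\subseteq U\}\le\frac{\dim U}{d}\,\lambda(x)\qquad\text{for every }U.
$$

We then call $\rho_x$ *balanced*. For $n=d-1$ this is the subspace concentration inequality of [3].

### 2.3. Notations and assumptions

Put $v_N:=Nr_N^m$, $L_N:=\log(1/r_N)$ and $\sigma_N:=\sqrt{L_N/v_N}$.

**Assumptions.**

- $\Theta_n^{(1)},\Theta_n^{(2)},\dots$ are independent copies of a Boolean model satisfying (A1) and (A2).
- $\kappa$ is a radial Lipschitz probability density supported in $B_R(0)$.
- The window $D$ is nonempty, compact and equal to the closure of its interior.
- $r_N\to0$ and $\sigma_N\to\sigma\in[0,\infty)$.

The cases $\sigma=0$ and $\sigma>0$ correspond to the moderate and the large deviation regimes of [7]. We study

$$
M_N^\pm:=\sup_{x\in D}\pm X_N(x),\qquad X_N(x):=\frac{\widehat\lambda_N(x)-\mathbb E\widehat\lambda_N(x)}{\sigma_N}.
$$

Let $\bar\kappa(u):=\int_{\mathbb R^n}\kappa(u,w)\,\mathrm dw$, $u\in\mathbb R^m$, be the marginal kernel. Define

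$$
\ell_\sigma(t):=\frac{e^{\sigma t}-1-\sigma t}{\sigma^2},\qquad\ell_0(t):=\frac{t^2}2,\qquad\psi(t):=\int_{\mathbb R^m}\ell_\sigma(t\bar\kappa(u))\,\mathrm du,
$$

$$
\alpha^\pm(\mu,c):=\inf_{t>0}\frac{c+\mu\psi(\pm t)}t,\qquad\mu,c\ge0.
$$

These functions invert the pointwise rate functions. Indeed, integrating along the tangent space shows that the rate function of [7, Theorem 2] is $J_{\lambda(x)}$, where

$$
J_\mu(y):=\sup_{t\in\mathbb R}\Big\{ty-\mu\int_{\mathbb R^m}(e^{t\bar\kappa(u)}-1)\,\mathrm du\Big\},
$$

and that the variance in [7, Theorem 3] is $\lambda(x)\|\bar\kappa\|_2^2$. If $\sigma>0$, then $\alpha^\pm(\mu,c)$ is the largest $a\ge0$ with $J_\mu(\mu\pm\sigma a)\le\sigma^2c$. If $\sigma=0$, then

$$
\alpha^\pm(\mu,c)=\|\bar\kappa\|_2\sqrt{2\mu c}.\tag{1}
$$

Being an infimum of linear functions with nonnegative coefficients, $\alpha^\pm$ is concave, homogeneous of degree one, nondecreasing and upper semicontinuous. Monotonicity and homogeneity also give lower semicontinuity, so $\alpha^\pm$ is continuous.

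## 3. Large and moderate deviations for the maximal error

For $\zeta\in[0,1]$ and $\theta\ge0$ define

$$
A_\zeta^\pm(x,\theta):=\max\Big\{\sum_{j=1}^d\alpha^\pm(\mu_j(x),c_j):\ c_j\ge1-\zeta,\ \sum_{j=1}^dc_j=d+\theta\Big\},\tag{2}
$$

$$
A_\zeta^\pm(\theta):=\max_{x\in D}A_\zeta^\pm(x,\theta),\qquad\mathcal I_\zeta^\pm(a):=\inf\{\theta\ge0:A_\zeta^\pm(\theta)=a\},
$$

with $\inf\emptyset=+\infty$. The functions $A^\pm$ are jointly continuous in all their arguments, and nondecreasing in $\zeta$ and $\theta$. By concavity and homogeneity,

$$
A_1^\pm(x,\theta)=\alpha^\pm(\lambda(x),d+\theta),\qquad\text{and}\qquad A_0^\pm(x,\theta)=A_1^\pm(x,\theta)\ \text{ if }\rho_x\text{ is balanced}.\tag{3}
$$

Thus $\zeta=1$ gives the answer one would obtain from $r_N^{-d}$ independent values.

**Theorem 1 (LDP).** *Under the Assumptions, suppose that the grains are smooth, or that $\rho_x$ is balanced for every $x\in D$. Then $M_N^\pm$ satisfies an LDP with speed $L_N$ and good rate function $\mathcal I_0^\pm$. The only zero of $\mathcal I_0^\pm$ is*
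$$
A_0^\pm(0)=\max_{x\in D}\sum_{j=1}^d\alpha^\pm(\mu_j(x),1).
$$

Half of this statement needs no smoothness. In the other half, the loss caused by finite smoothness can be quantified.

**Theorem 2 (Finite smoothness).** *Under the Assumptions, let $\theta\ge0$.*

1. *If $a<A_0^\pm(\theta)$, then $\mathbb P(M_N^\pm>a)\ge r_N^{\theta+o(1)}$.*
2. *If $a<A_0^\pm(0)$, then $\mathbb P(M_N^\pm\le a)=O(r_N^b)$ for every $b>0$.*
3. *If the grains are $C^k$-rectifiable and $a>A_{1/k}^\pm(\theta)$, then $\mathbb P(M_N^\pm>a)=O(r_N^\theta)$.*

By Theorem 1, the lower bound is attained by flat discs with any prescribed rose. The upper bound is also attained for every rose.

**Theorem 3 (Sharpness).** *Let $k\ge1$ be an integer and let $\rho$ be a nonzero finite Borel measure on $\mathbf G_n$. There is a stationary Boolean model satisfying (A1) and (A2), with $C^k$-rectifiable grains and $\rho_x\equiv\rho$, having the following property. For all $\kappa$, $D$ and $r_N$ as in the Assumptions, $M_N^\pm$ satisfies an LDP with speed $L_N$ and good rate function $\mathcal I_{1/k}^\pm$.*

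*If $\sigma=0$ and $\rho$ is not balanced, then $A_{1/k}^\pm(0)>A_0^\pm(0)$.*

Hence, for $\sigma=0$ and any finite $k$, a rose determines the limit of $M_N^\pm$ among stationary models with $C^k$-rectifiable grains if and only if it is balanced.

## 4. Statistical properties and confidence bands

Write $\kappa_r:=r^{-d}\kappa(\cdot/r)$. Since $\lambda$ is continuous, $\mathbb E\widehat\lambda_N=\kappa_{r_N}*\lambda$ converges to $\lambda$ uniformly on $D$.

**Corollary 4 (Law of the logarithm).** *Assume the hypotheses of Theorem 1. If $\sigma=0$, then*
$$
\sqrt{\frac{Nr_N^{d-n}}{2\log(1/r_N)}}\;\sup_{x\in D}\pm\big(\widehat\lambda_N(x)-\mathbb E\widehat\lambda_N(x)\big)\longrightarrow\|\bar\kappa\|_2\,\max_{x\in D}\sum_{j=1}^d\sqrt{\mu_j(x)}.
$$
*If $\sigma>0$, then*
$$
\sup_{x\in D}\pm\big(\widehat\lambda_N(x)-\lambda(x)\big)\longrightarrow\sigma\max_{x\in D}\sum_{j=1}^d\alpha^\pm(\mu_j(x),1).
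$$
*Both limits hold in probability. They hold almost surely if, in addition, $r_N$ is regularly varying and $L_N/\log\log N\to\infty$.*

*Proof.* Convergence in probability follows from Theorem 1 and (1). Almost sure convergence is proved in Appendix A.6. □

**Corollary 5 (Uniform consistency).** *Under the Assumptions alone, suppose that $\lambda$ does not vanish identically on $D$. Then $\sup_D|\widehat\lambda_N-\lambda|\to0$ in probability if and only if $\sigma=0$.*

*Proof.* If $\sigma=0$, apply part 3 of Theorem 2 with $k=1$ and $\theta=1$. If $\sigma>0$, apply part 2, noting that $A_0^+(0)>0$. □

Where $\lambda(x)>0$, define the *effective dimension*

$$
\Delta(x):=\frac1{\lambda(x)}\Big(\sum_{j=1}^d\sqrt{\mu_j(x)}\Big)^2.
$$

The Cauchy–Schwarz inequality gives $\Delta(x)\le d$, with equality exactly for balanced roses. Since $g_x(U)=0$ when $\dim U<m$, we have $\mu_1\le\lambda/m$. Therefore $\Delta(x)\ge\lambda/\mu_1\ge d-n$, a value attained by parallel flat grains.

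**Corollary 6 (Confidence bands).** *Assume the hypotheses of Theorem 1, with $\sigma=0$, $\lambda>0$ on $D$, and $\sup_D|\mathbb E\widehat\lambda_N-\lambda|=o(\sigma_N)$. The probability that*
$$
|\widehat\lambda_N(x)-\lambda(x)|\le c\,\sigma_N\|\bar\kappa\|_2\sqrt{2\Delta(x)\widehat\lambda_N(x)}\qquad\text{for all }x\in D
$$
*tends to $1$ if $c>1$, and to $0$ if $c<1$.*

*Proof.* By Corollary 5, we may replace $\widehat\lambda_N$ by $\lambda$ under the root, at the cost of an arbitrarily small change in $c$. The case $c<1$ then follows from Corollary 4. For $c>1$, cover $D$ by finitely many open balls $B$ such that $\sup_{B\cap D}\Delta\lambda<c^2\inf_{B\cap D}\Delta\lambda$. Apply Corollary 4 to the closure of each $B\cap\operatorname{int}D$. □

The bias condition holds for stationary models. It also holds if $\lambda$ is $C^2$ near $D$ and $Nr_N^{m+4}=o(L_N)$.

## 5. Noteworthy examples

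### 5.1. Fibre processes

Let $n=1$, and let $p=p(x)$ be the mass of the largest atom of $\rho_x/\lambda(x)$, with $p=0$ if there is none. Normal spaces are hyperplanes, so the only possible interior vertex of $\hat g_x$ is $(d-1,p\lambda)$. Hence

$$
\Delta=\begin{cases}d,&p\le1-1/d,\\[2pt] \big(\sqrt{(d-1)p}+\sqrt{1-p}\big)^2,&p\ge1-1/d.\end{cases}
$$

In particular, $\Delta=2$ for the inhomogeneous segment process of [7, Section 5.1].

For stationary smooth planar fibres with $1/2<p<1$ and $\sigma=0$, solving (2) gives

$$
\mathcal I_0^\pm\big(b\,\|\bar\kappa\|_2\sqrt{2\lambda}\big)=\begin{cases}+\infty,&b<\sqrt p+\sqrt{1-p},\\[2pt] (b-\sqrt{1-p})^2/p-1,&\sqrt p+\sqrt{1-p}\le b\le(1-p)^{-1/2},\\[2pt] b^2-2,&b\ge(1-p)^{-1/2}.\end{cases}
$$

The last expression is the rate for a balanced rose. So the preferred direction changes the typical maximal error, but leaves the exponent of sufficiently large errors unchanged.

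### 5.2. Surface processes

Let $n=2$ and $d=3$. Spheres give $\Delta=3$. For boundaries of translates of a rectangular box, the slopes are the mean densities of the three families of faces, in decreasing order.

For lateral surfaces of translates of a bounded circular cylinder, the slopes are $(\lambda/2,\lambda/2,0)$ and $\Delta=2$. This rose is unbalanced although it has no atoms.

## 6. Discussion and concluding remarks

The pointwise rate functions depend on the model only through $\lambda(x)$. For smooth grains, the maximal error depends on a canonical splitting of $\lambda(x)$ into $d$ parts. Smoothness enters through a correlation length. Where a $C^k$ grain is tangent to a fixed direction, it stays within $o(r)$ of that direction over distances of order $r^{1/k}$, at almost every point. Theorem 3 shows that this exponent cannot be improved. Its grains are Cantor-type subsets of $C^k$ manifolds, which (A1) allows.

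Our results are of first order, and do not give a limit distribution for the recentred maximum. They do not cover discontinuous kernels. The bands of Corollary 6 require $\Delta$ to be known. Replacing $\Delta$ by $d$ preserves coverage, but widens them by a factor of up to $\sqrt{d/(d-n)}$.

## Appendix A: Proofs of the main theorems

We write $r,v,L,X$ for $r_N,v_N,L_N,X_N$ and take $N$ large. The letter $C$ denotes constants independent of $N$. We treat $M_N^+$ and drop the superscript. Passing to $M_N^-$ amounts to replacing $\sigma_N,\sigma$ by $-\sigma_N,-\sigma$, and their sign is never used.

A sequence of events is *negligible* if its probability is $O(r^b)$ for every $b$. All points $x$ below lie in $D_{\oplus1}$. The finite measure

$$
\bar\omega(\mathrm ds,\mathrm dy):=\tilde\xi_{D_{\oplus2}}(s)\,\mathscr H^n(\mathrm dy)\,Q(\mathrm ds)
$$

on $\Gamma$ dominates $\omega_x$ for $x\in D_{\oplus2}$. We write $P_{s,y}$ for the orthogonal projection onto $(\pi_yZ(s))^\perp$.

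### A.1. Laplace transforms and discretization

A *weight* is a bounded Borel function $\varphi$ on $\Gamma$. Put

$$
h_x^\varphi(\xi,s):=r^{-n}\int_{Z(s)}\varphi(s,y)\,\kappa\Big(\frac{x-\xi-y}r\Big)\mathscr H^n(\mathrm dy),\qquad h_x:=h_x^1.
$$

For a function $G$ on $\mathbb R^d\times\mathbf K$ let $\|G\|:=r^{-m}\int|G|\,\mathrm d\Lambda$. The upper bound in (A1) and the substitution $\xi=x-y-rw$ give, respectively,

$$
|h_x^\varphi|\le C\|\varphi\|_\infty,\qquad\|h_x^\varphi\|\le\int|\varphi|\,\mathrm d\bar\omega.\tag{4}
$$

Let $\Phi_N$ be the superposition of the first $N$ Poisson processes, and set

$$
Y(G):=\frac{\sigma_N}L\Big(\sum_{\Phi_N}G-N\int G\,\mathrm d\Lambda\Big),\qquad X^\varphi(x):=Y(h_x^\varphi).
$$

Then $X^1=X$ almost surely. For bounded integrable $G$, the exponential formula for Poisson processes reads

$$
\Psi_N(G):=\frac1L\log\mathbb Ee^{LY(G)}=r^{-m}\int\ell_{\sigma_N}(G)\,\mathrm d\Lambda.
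$$

In particular,

$$
\mathbb P(Y(G)\ge a)\le r^{a-\Psi_N(G)},\qquad\text{and}\qquad\Psi_N(G)\le C_b\|G\|\ \text{ if }|G|\le b.\tag{5}
$$

**Lemma 7.** *If $\varphi$ is a weight and $x_N\to x$, then $\Psi_N(h_{x_N}^\varphi)\to\int\psi(\varphi)\,\mathrm d\omega_x$.*

*Proof.* Following the proof of [7, Theorem 2], multiply and divide by $h_{x_N}$, with $0/0:=0$. This gives

$$
\Psi_N(h_{x_N}^\varphi)=\int_{\mathbf K}\int_{Z(s)}\int_{\mathbb R^d}\kappa(w)\Big[\frac{\ell_{\sigma_N}(h_{x_N}^\varphi)}{h_{x_N}}\,f\Big](x_N-y-rw,s)\,\mathrm dw\,\mathscr H^n(\mathrm dy)\,Q(\mathrm ds).
$$

The quotient is bounded, because $|h^\varphi_{x_N}|\le\|\varphi\|_\infty h_{x_N}\le C$. Almost every $y$ has a tangent space and is a Lebesgue point of $\varphi(s,\cdot)$ with respect to $\mathscr H^n$ on $Z(s)$. At such a point, identifying the normal space with $\mathbb R^m$,

$$
h_{x_N}^\varphi(x_N-y-rw,s)\to\varphi(s,y)\,\bar\kappa(P_{s,y}w),
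$$

and likewise for the weight $1$. Moreover $\bar\kappa(P_{s,y}w)>0$ whenever $\kappa(w)>0$. By (A2), dominated convergence applies. Integrating $w$ first along $\pi_yZ(s)$ cancels the denominator and yields the claim. □

Let $X^\varphi(x;r',N')$ be defined like $X^\varphi(x)$, but using $N'$ observations and the bandwidth $r'$ inside $\kappa$. The prefactors $\sigma_N/L$ and $r^{-n}$ are left unchanged.

**Lemma 8.** *Let $\varepsilon,b>0$.*

*(a) Let $\mathcal G_N$ be families of $O(r^{-C})$ uniformly bounded functions with $\max_{\mathcal G_N}\|G\|\to0$. Then $\{\max_{\mathcal G_N}|Y(G)|>\varepsilon\}$ is negligible.*

*(b) For each weight $\varphi$ and all small $\delta>0$ we have, uniformly in $x$,*
$$
\mathbb P\big(\sup|X^\varphi(x';r',N')-X^\varphi(x)|>\varepsilon\big)=O(r^b).
$$
*Here the supremum is over $|x'-x|\le\delta r$, $|r'-r|\le\delta r$ and $N\le N'\le(1+\delta)N$.*

*Proof.* For (a), apply (5) to $\pm tG$ with $t$ arbitrarily large, and take a union bound.

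For (b), write $(x',r')=(x,r)+\delta ru$ with $u\in[-1,1]^{d+1}$. Let $G_u$ be the corresponding function, and let $Y_{N'}$ denote $Y$ computed from $N'$ observations. Since $\kappa$ is Lipschitz,

$$
|G_u-G_{u'}|\le C\delta|u-u'|\,\bar h,\qquad\bar h(\xi,s):=r^{-n}\mathscr H^n\big((\xi+Z(s))\cap B_{Cr}(x)\big).
$$

As in (4), $\bar h\le C$ and $\|\bar h\|\le C$. These constants do not depend on $\delta\le1/2$.

Dyadic chaining gives $W_{N'}:=\sup_u|Y_{N'}(G_u-G_0)|\le\sum_{l\ge1}W^{(l)}$. Here $W^{(l)}$ is the largest modulus of at most $C2^{l(d+1)}$ increments, each between parameters at distance at most $C2^{-l}$. Hölder's inequality and (5) give, for $N'\le2N$,

$$
\mathbb Ee^{LW_{N'}/\delta}\le\prod_{l\ge1}\big(\mathbb Ee^{L2^lW^{(l)}/\delta}\big)^{2^{-l}}\le\prod_{l\ge1}\big(C2^{l(d+1)}e^{CL}\big)^{2^{-l}}\le Ce^{CL}.
$$

The sequence $W_{N'}$ is a submartingale in $N'$. By Doob's inequality, $\mathbb P(\max_{N'\le2N}W_{N'}>\varepsilon/2)\le Cr^{\varepsilon/(2\delta)-C}$.

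The remaining term $Y_{N'}(G_0)-Y_N(G_0)$ is a martingale with at most $\delta N$ steps. Its maximal modulus exceeds $\varepsilon/2$ with probability at most $2r^{t\varepsilon/2-\delta C_t}$, for every $t>0$. Choose $t$ large and then $\delta$ small. □

### A.2. The flag and the variational problem

Fix $x\in D$ and drop it from $g_x,\hat g_x,\mu_j(x)$. Let $0=j_0<\dots<j_p=d$ be the abscissae of the vertices of $\hat g$, and put $\nu_i:=\mu_{j_i}$. The next lemma is the standard Harder–Narasimhan argument.

**Lemma 9.** *There are subspaces $\{0\}=U_0\subset\dots\subset U_p=\mathbb R^d$ with $\dim U_i=j_i$ such that the sets $\Gamma_i:=F_{U_i}\setminus F_{U_{i-1}}$ partition $\Gamma$, $\omega_x(\Gamma_i)=\nu_i(j_i-j_{i-1})$, and*
$$
\omega_x(F_U\cap\Gamma_i)\le\nu_i\big(\dim(U\cap U_i)-\dim(U\cap U_{i-1})\big)\qquad\text{for every }U.\tag{6}
$$

*Proof.* Since $F_U\cap F_{U'}=F_{U\cap U'}$ and $F_U\cup F_{U'}\subseteq F_{U+U'}$,

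$$
g(U)+g(U')\le g(U\cap U')+g(U+U').\tag{7}
$$

By Fatou's lemma, $g$ is upper semicontinuous on each Grassmannian. Hence each vertex is attained: $g(U_i)=\hat g(j_i)$ for some $U_i$ of dimension $j_i$.

Suppose that $q:=j_i-\dim(U_i\cap U_{i+1})>0$. Then (7) gives $\hat g(j_i)-\hat g(j_i-q)\le\hat g(j_{i+1}+q)-\hat g(j_{i+1})$. This is impossible, since the slope drops strictly at $j_i$. So the $U_i$ are nested. As $F_{\{0\}}=\emptyset$, the first two assertions follow.

Finally put $U':=U_{i-1}+(U\cap U_i)$. By (7) and concavity, the left side of (6) is

$$
g(U\cap U_i)-g(U\cap U_{i-1})\le g(U')-g(U_{i-1})\le\nu_i(\dim U'-j_{i-1}),
$$

and the last expression is the right side of (6). □

Let $\chi(t):=t\psi'(t)-\psi(t)$. This function vanishes at $0$ and is strictly increasing on $[0,\infty)$.

**Lemma 10.** *Let $\zeta\in[0,1]$, $\theta\ge0$ and $\varepsilon>0$. There are $0<t_1\le\dots\le t_d$, with $t_j=t_l$ whenever $\mu_j=\mu_l$, such that*
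$$
\sum_j\big(\mu_j\chi(t_j)-1+\zeta\big)_+\le\theta+\zeta d,\tag{8}
$$
*and such that both*
$$
\underline a:=\sum_j\mu_j\psi'(t_j)\qquad\text{and}\qquad\overline a:=\frac{\theta+\zeta d}{t_1}+\sum_j\frac{1-\zeta+\mu_j\psi(t_j)}{t_j}
$$
*lie within $\varepsilon$ of $A_\zeta(x,\theta)$.*

*Proof.* For nondecreasing $t_j$, the definition of $\alpha$ gives $A_\zeta(x,\theta)\le\overline a$. By convexity of $\psi$, $\alpha(\mu,\mu\chi(t))=\mu\psi'(t)$. If (8) holds, there are admissible $c_j\ge\mu_j\chi(t_j)$ in (2), so $\underline a\le A_\zeta(x,\theta)$. It remains to make $\overline a-\underline a$ small.

Fix $T>0$. Let $\beta_j$ be the largest $t\in[0,T]$ with $\mu_j\chi(t)\le1-\zeta$. Let $\beta$ be the largest $t\in[0,T]$ with $\sum_j(\mu_j\chi(t)-1+\zeta)_+\le\theta+\zeta d$. Then $\beta\ge\beta_1$ and $\beta>0$. The numbers $t_j:=\max(\beta,\beta_j)$ are nondecreasing and satisfy (8), and

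$$
\overline a-\underline a=\frac{\theta+\zeta d}\beta+\sum_j\frac{1-\zeta-\mu_j\chi(t_j)}{t_j}.
$$

Every negative summand has $t_j=\beta$. Together these summands cancel the first term, unless $\beta=T$. Every positive summand has $t_j=T$. Hence $\overline a-\underline a\le(\theta+d)/T$. □

Given these $t_j$, we write

$$
\tau_i:=t_{j_i},\qquad\varphi^*:=\sum_{i=1}^p\tau_i\mathbb 1_{\Gamma_i},\qquad\Upsilon(U):=\theta+\zeta d+(1-\zeta)\dim U.
$$

The differences of dimensions in (6) add up to $\dim U$, and the $i$-th is at most $j_i-j_{i-1}$. Therefore Lemma 9 and (8) give

$$
\int\psi'(\varphi^*)\,\mathrm d\omega_x=\underline a,\qquad\int_{F_U}\chi(\varphi^*)\,\mathrm d\omega_x\le\Upsilon(U)\quad\text{for every }U.\tag{9}
$$

### A.3. The upper bound

**Lemma 11.** *Let the grains be $C^k$-rectifiable, and let the weight $\varphi$ vanish outside $F_U$. Then $\|h_{x-z}^\varphi-h_x^\varphi\|\to0$, uniformly in $x$ and in $z\in U^\perp$ with $|z|\le r^{1/k}$.*

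*Proof.* For a finite signed measure $\nu$ on $\mathbb R^d$ put

$$
[\nu]_r:=\sup_{z\in U^\perp,\ |z|\le r^{1/k}}\|\kappa_r*\nu(\cdot-z)-\kappa_r*\nu\|_{L^1}.
$$

This is a seminorm, bounded by twice the total variation. Let $\nu_s$ be the measure $\varphi(s,\cdot)\mathscr H^n$ on $Z(s)$. Since $h_x^\varphi(\xi,s)=r^m\kappa_r*\nu_s(x-\xi)$, the quantity in the statement is at most $\int[\nu_s]_r\,\tilde\xi_{D_{\oplus2}}(s)Q(\mathrm ds)$. By dominated convergence, it suffices to show that $[\nu_s]_r\to0$.

The tangent spaces of $Z(s)$ and of a covering manifold agree almost everywhere on their intersection [1, Proposition 2.85]. Decomposing $\nu_s$ and approximating in total variation, we may thus assume the following.

- $\nu_s$ is the image of $p(u)\,\mathrm du$ under $u\mapsto u+\phi(u)$, where $\phi$ is a $C^k$ map from an open subset of some $V\in\mathbf G_n$ to $V^\perp$, and $V\supseteq U^\perp$.
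- $p\in L^1(V)$ vanishes outside a compact set $K$, above which the tangent spaces of the graph contain $U^\perp$.

The last property says that $\partial_w\phi=0$ on $K$ for $w\in U^\perp$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. By iteration, all derivatives of $\phi$ along $U^\perp$ of orders $1,\dots,k$ vanish almost everywhere on $K$. Taylor's formula now gives $|\phi(u+z)-\phi(u)|=o(r)$, uniformly for a.e. $u\in K$ and for the relevant $z$.

Compare both $\kappa_r*\nu_s(\cdot-z)$ and $\kappa_r*\nu_s$ with $\int\kappa_r(\cdot-u-z-\phi(u+z))p(u)\,\mathrm du$. Since $\|\kappa_r(\cdot-w)-\kappa_r\|_{L^1}\le C|w|/r$, we obtain

$$
[\nu_s]_r\le o(1)\|p\|_{L^1}+\sup_{z\in V,\ |z|\le r^{1/k}}\|p(\cdot-z)-p\|_{L^1}\longrightarrow0.\qquad\square
$$

**Proposition 12.** *If the grains are $C^k$-rectifiable and $a>A_{1/k}(\theta)$, then $\mathbb P(M_N>a)=O(r^\theta)$.*

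*Proof.* Put $\zeta=1/k$. By compactness, it suffices to bound the supremum of $X$ over some ball $B$ around each $x_0\in D$. Apply Section A.2 at $x_0$, with $\overline a<a$. Choose $\varepsilon>0$ with $\overline a+3\varepsilon/t_1<a$, and set

$$
\varphi_i:=\varphi^*\mathbb 1_{F_{U_i}},\qquad a_i:=\Upsilon(U_i)+\sum_{j\le j_i}\mu_j\psi(t_j),\qquad i=1,\dots,p.
$$

By Lemma 7, if $B$ is small then $\Psi_N(h_x^{\varphi_i})\le\sum_{j\le j_i}\mu_j\psi(t_j)+\varepsilon$ on the concentric ball $2B$. So (5) gives $\mathbb P(X^{\varphi_i}(x)>a_i+\varepsilon)\le r^{\Upsilon(U_i)}$ there.

Take $\delta$ from Lemma 8(b) with $b=d+\theta$. In orthonormal coordinates adapted to $U_i\oplus U_i^\perp$, consider two grids. The fine grid has mesh $\delta r/d$ in all directions. The coarse grid has mesh $\delta r/d$ along $U_i$ and mesh $r^\zeta/d$ along $U_i^\perp$.

The coarse grid has $O(r^{\theta-\Upsilon(U_i)})$ points in $2B$. Hence $X^{\varphi_i}\le a_i+\varepsilon$ at all of them, except with probability $O(r^\theta)$. Lemmas 11 and 8(a) extend this bound to the fine grid near $B$, and Lemma 8(b) extends it to $B$. Each extension costs $\varepsilon$. Thus

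$$
\mathbb P\Big(\sup_BX^{\varphi_i}>a_i+3\varepsilon\Big)=O(r^\theta).
$$

With $1/\tau_{p+1}:=0$, we have $1=\sum_i(1/\tau_i-1/\tau_{i+1})\varphi_i$, and the coefficients are nonnegative. Except with probability $O(r^\theta)$, summation by parts therefore gives

$$
\sup_BX\le\sum_i\Big(\frac1{\tau_i}-\frac1{\tau_{i+1}}\Big)(a_i+3\varepsilon)=\overline a+\frac{3\varepsilon}{t_1}<a.\qquad\square
$$

### A.4. The lower bound

No smoothness beyond rectifiability is used in this subsection.

**Lemma 13.** *There are compact sets $\Gamma'\subseteq\Gamma$, with $\bar\omega(\Gamma\setminus\Gamma')$ arbitrarily small, having the following property. For some nondecreasing function $\vartheta\le1$ with $\vartheta(0+)=0$,*
$$
|P_{s,y}(y_1-y_2)|\le\vartheta(t)|y_1-y_2|
$$
*whenever $(s,y),(s,y_1),(s,y_2)\in\Gamma'$ and $y_1,y_2\in B_t(y)$.*

*Proof.* For a.e. $(s,y)$ the tangent space exists. Also, by the density theorem and (A1), $\mathscr H^n(B_t(y)\cap\Xi(s)\setminus Z(s))=o(t^n)$ for a.e. $(s,y)$. We claim that at such points

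$$
\sup\Big\{\frac{|P_{s,y}(y'-y)|}{|y'-y|}:y'\in Z(s),\ 0<|y'-y|<t\Big\}\longrightarrow0\qquad(t\to0).\tag{10}
$$

Otherwise there are $c>0$ and $y_l\in Z(s)$ with $t_l:=|y_l-y|\to0$ and $|P_{s,y}(y_l-y)|\ge2ct_l$. The ball $B_{ct_l}(y_l)$ lies in $B_{2t_l}(y)$, at distance at least $ct_l$ from $y+\pi_yZ(s)$. So it meets $Z(s)$, and hence $\Xi(s)$, in measure $o(t_l^n)$. This contradicts (A1).

By the theorems of Egorov and Lusin, we can choose $\Gamma'$ on which (10) is uniform and $P_{s,y}$ is uniformly continuous. To conclude, write $P_{s,y}=P_{s,y_2}+(P_{s,y}-P_{s,y_2})$. □

Fix such a set $\Gamma'$. Its contributions to the estimator at $x$ and at $x+z$ interact through the compact set

$$
E_z:=\{(s,y)\in\Gamma':\ |y'-y-z|\le2Rr\text{ for some }y'\text{ with }(s,y')\in\Gamma'\}.
$$

The next lemma shows that finitely many subspaces suffice to describe all these interactions, up to a small error.

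**Lemma 14.** *For every $\delta>0$ there are a finite family $\mathcal U$ of subspaces and constants $C,\eta_0>0$ with the following property. If $0<r\le\eta\le\eta_0$, then $r\mathbb Z^d\cap B_\eta(0)$ can be partitioned into sets $S_U$, $U\in\mathcal U$, such that*
$$
\#S_U\le C(\eta/r)^{d-\dim U},\qquad\bar\omega(E_z\setminus F_U)\le\delta\quad\text{for }z\in S_U.
$$

*Proof.* The set $\mathcal W:=\{w\in L^2(\bar\omega):0\le w\le1\}$ is weakly compact. For $w\in\mathcal W$, let $\mathsf d_U(w)$ be the determinant of the quadratic form

$$
u\mapsto\int w\,|P_{s,y}u|^2\,\mathrm d\bar\omega
$$

restricted to $U$, with $\mathsf d_{\{0\}}:=1$. Each $\mathsf d_U$ is weakly continuous.

Given $w$, let $U$ be the range of the matrix $\int wP_{s,y}\,\mathrm d\bar\omega$. Then $\mathsf d_U(w)>0$. The form vanishes on $U^\perp$, so $w=0$ a.e. outside $F_U$. Hence the conditions

$$
\int_{\Gamma\setminus F_U}w'\,\mathrm d\bar\omega<\delta,\qquad\mathsf d_U(w')>\tfrac12\mathsf d_U(w)
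$$

define a weak neighbourhood of $w$. A finite subcover yields a finite family $\mathcal U$ and a constant $c_0>0$ such that every Borel set $E\subseteq\Gamma$ admits some $U\in\mathcal U$ with

$$
\bar\omega(E\setminus F_U)<\delta,\qquad\mathsf d_U(\mathbb 1_E)\ge c_0.
$$

We put $z$ in $S_U$ for one $U$ admitted by $E_z$.

It remains to count, and we may assume that $q:=\dim U\ge1$. The polarization of the determinant, called the mixed discriminant, is multilinear and nonnegative on positive semidefinite forms. Expanding the determinant of an integral therefore gives

$$
\mathsf d_U(\mathbb 1_E)=\Pi(E^q)
$$

for a finite positive measure $\Pi$ on $\Gamma^q$ that does not depend on $E$.

Let $H\ge2$. Suppose that $z,z'\in S_U$ satisfy $|z-z'|\ge Hr$, while their projections on $U^\perp$ are within distance $r$. Let $u$ be the projection of $z-z'$ on $U$, so that $|u|\ge(H-1)r$. If $(s,y)\in E_z\cap E_{z'}$, the two witnesses $y_1,y_2$ lie in $B_{(1+2R)\eta_0}(y)$ and satisfy $|y_1-y_2-u|\le(4R+1)r$. Lemma 13 gives

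$$
|P_{s,y}u|\le\beta|u|,\qquad\beta:=\vartheta\big((1+2R)\eta_0\big)+\frac{2(4R+1)}{H-1}.
$$

Thus the form associated with $E_z\cap E_{z'}$ has an eigenvalue at most $\beta^2\bar\omega(\Gamma)$ on $U$. All its eigenvalues are at most $\bar\omega(\Gamma)$, so

$$
\Pi(E_z^q\cap E_{z'}^q)\le\beta^2\bar\omega(\Gamma)^q.
$$

If $J$ points of $S_U$ were pairwise related in this way, Bonferroni's inequality would give

$$
\Pi(\Gamma^q)\ge Jc_0-J^2\beta^2\bar\omega(\Gamma)^q.
$$

Choose $J$ with $Jc_0>\Pi(\Gamma^q)+1$. Then choose $H$ and $\eta_0$ so that $J^2\beta^2\bar\omega(\Gamma)^q\le1$. The last display is now impossible.

Consequently, the points of $S_U$ that project into a given subset of $U^\perp$ of diameter at most $r$ are covered by $J$ balls of radius $Hr$. Their number is therefore bounded. Since $C(\eta/r)^{d-q}$ such subsets cover the projection of $B_\eta(0)$, the lemma follows. □

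To cover Theorem 3 at the same time, we introduce a condition which is void for $\zeta=0$.

**(H$_\zeta$)** For every $\zeta'\in(0,\zeta)$,
$$
\lim_{r\to0}\ \sup_{|z|\ge r^{\zeta'}}\bar\omega\{(s,y):\operatorname{dist}(y+z,Z(s))\le2Rr\}=0.
$$

**Proposition 15.** *Let $\zeta\in[0,1]$ and assume (H$_\zeta$). If $a<A_\zeta(\theta)$, then $\mathbb P(M_N>a)\ge r^{\theta+o(1)}$. If $a<A_\zeta(0)$, then $\{M_N\le a\}$ is negligible.*

*Proof. Step 1: choice of the weight.* By continuity, there is $x_0\in\operatorname{int}D$ with $A_\zeta(x_0,\theta)>a$. Write $\omega=\omega_{x_0}$, and apply Section A.2 at $x_0$ with $\underline a>a$. Put $\varphi:=q\varphi^*\mathbb 1_{\Gamma'}$, with $\Gamma'$ as in Lemma 13. We take $q<1$ so close to $1$, and $\Gamma'$ so large, that $\int\psi'(\varphi)\,\mathrm d\omega>a$. Define

$$
I(F):=\int_F\chi(\varphi)\,\mathrm d\omega,\qquad\mathsf m(F):=\int_F\varphi\psi'(\varphi)\,\mathrm d\omega.
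$$

Since $\varphi^*$ takes finitely many positive values, $\sup\chi(\varphi)/\chi(\varphi^*)<1$. Also $\Upsilon(U)\ge1$ for $U\ne\{0\}$. By (9), there is $\varepsilon\in(0,1)$, with $\varepsilon<\zeta$ if $\zeta>0$, such that

$$
I(F_U)\le\Upsilon(U)-2d\varepsilon\qquad\text{for all }U\ne\{0\}.\tag{11}
$$

*Step 2: one small window.* Let $S:=r\mathbb Z^d\cap B_{r^\varepsilon}(0)$. We show that, for every sequence $x_N\to x_0$,

$$
\mathbb P\Big(\max_{x_N+S}X>a\Big)\ge r^{\theta+o(1)}.\tag{12}
$$

Fix $\delta>0$, take $\mathcal U$ from Lemma 14, and add $\{0\}$ to it. We partition $S-S$ into sets $S_U$ as follows. If $\zeta=0$, apply the lemma with $\eta=2r^\varepsilon$. If $\zeta>0$, apply it with $\eta=r^{\zeta-\varepsilon}$, and put all longer vectors in $S_{\{0\}}$.

In both cases $\bar\omega(E_z\setminus F_U)\le\delta$ for $z\in S_U$; for the longer vectors this follows from (H$_\zeta$). Since $\#S$ has order $r^{-d(1-\varepsilon)}$, (11) gives, for $U\ne\{0\}$,

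$$
\frac{\#S_U}{\#S}\le Cr^{d(1-\varepsilon)-(1-\zeta+\varepsilon)(d-\dim U)}\le Cr^{I(F_U)-\theta}.\tag{13}
$$

The final bound also holds for $U=\{0\}$, since $F_{\{0\}}=\emptyset$ and $\#(S-S)\le C\#S$.

Put $\varphi_U:=\varphi\mathbb 1_{\Gamma\setminus F_U}$. For $x\in x_N+S$ define

$$
\mathcal E_x:=\{X(x)>a\}\cap\bigcap_{U\in\mathcal U}\big\{|X^{\varphi_U}(x)-\mathsf m(\Gamma\setminus F_U)|<\delta\big\}.
$$

Tilt $\mathbb P$ by the density $\exp\{L(X^\varphi(x)-\Psi_N(h_x^\varphi))\}$. By Lemma 7, for any weight $\varphi'$ the scaled log-Laplace transform of $X^{\varphi'}(x)$ under the tilted law converges to

$$
t\mapsto\int\big(\psi(\varphi+t\varphi')-\psi(\varphi)\big)\,\mathrm d\omega.
$$

This limit is differentiable at $0$. By Chernoff's bound, $X^{\varphi'}(x)\to\int\varphi'\psi'(\varphi)\,\mathrm d\omega$ in tilted probability, so the tilted probability of $\mathcal E_x$ tends to $1$. On $\mathcal E_x$ we have $X^\varphi(x)<\mathsf m(\Gamma)+\delta$. Undoing the tilt gives, uniformly in $x\in x_N+S$,

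$$
\mathbb P(\mathcal E_x)\ge r^{I(\Gamma)+2\delta}.\tag{14}
$$

Next let $x$ and $x+z$ belong to $x_N+S$, with $z\in S_U$. Put $G:=h_x^{\varphi_U}$ and $G':=h_{x+z}^\varphi$. If $G'(\xi,s)\ne0$, every $y$ that contributes to $G(\xi,s)$ satisfies $(s,y)\in E_z\setminus F_U$. Hence $\|GG'\|\le C_1\delta$ by (4). Here and below, $C_1,C_2,\dots$ do not depend on $\delta$. The identity

$$
\ell_{\sigma_N}(G+G')=\ell_{\sigma_N}(G)+\ell_{\sigma_N}(G')+\sigma_N^{-2}(e^{\sigma_NG}-1)(e^{\sigma_NG'}-1)
$$

now gives $\Psi_N(G+G')\le\Psi_N(G)+\Psi_N(G')+C_2\delta$.

On $\mathcal E_x\cap\mathcal E_{x+z}$ we have $Y(G+G')\ge\mathsf m(\Gamma\setminus F_U)+\mathsf m(\Gamma)-2\delta$. By (5) and Lemma 7,

$$
\mathbb P(\mathcal E_x\cap\mathcal E_{x+z})\le r^{2I(\Gamma)-I(F_U)-C_3\delta}.\tag{15}
$$

The Cauchy–Schwarz inequality and (13)–(15) yield, for large $N$,

$$
\mathbb P\Big(\bigcup_x\mathcal E_x\Big)\ge\frac{\big(\sum_x\mathbb P(\mathcal E_x)\big)^2}{\sum_{x,x'}\mathbb P(\mathcal E_x\cap\mathcal E_{x'})}\ge r^{\theta+C_4\delta}.
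$$

Since $\delta$ is arbitrary, (12) follows. This proves the first assertion.

*Step 3: many windows.* Let $\theta=0$, $\eta:=2r^\varepsilon$ and $J:=\lceil r^{-\varepsilon/2}\rceil$. For centres $x^1,\dots,x^J\in B_{1/L}(x_0)$ put

$$
H_j:=\{(s,y)\in\Gamma:\operatorname{dist}(y+x^l-x^j,Z(s))\le2\eta\text{ for some }l\ne j\}.
$$

By (A1), an $\eta$-separated subset of $Z(s)$ has at most $C\mathscr H^n(\Xi(s))\eta^{-n}$ points. So $Z(s)_{\oplus2\eta}$ has volume at most $C\mathscr H^n(\Xi(s))\eta^m$. If the centres are drawn independently and uniformly, the mean of $\bar\omega(H_j)$ is at most

$$
\int\min\{1,\ CJL^d\eta^m\mathscr H^n(\Xi(s))\}\,\mathrm d\bar\omega\longrightarrow0.
$$

We can therefore fix deterministic centres such that $\bar\omega(H_j)\to0$ uniformly over a set $\mathcal J$ of at least $J/2$ indices.

Let $\mathcal C$ be the set of $(\xi,s)$ for which $\xi+Z(s)$ meets $B_\eta(x^l)$ for at least two indices $l$. If $j\in\mathcal J$ and $x\in x^j+S$, then $h_x\mathbb 1_{\mathcal C}\le h_x^{\mathbb 1_{H_j}}$. Fix $\delta>0$. By (4) and Lemma 8(a), all the corresponding variables $|Y(h_x\mathbb 1_{\mathcal C})|$ are at most $\delta$ outside a negligible event.

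The variables $\max_{x\in x^j+S}Y(h_x\mathbb 1_{\mathcal C^c})$, $j\in\mathcal J$, depend on disjoint parts of $\Phi_N$, so they are independent. By (12), each exceeds $a-\delta$ with probability at least $r^{\varepsilon/4}$. This bound is uniform in $j$, because (12) holds along every sequence tending to $x_0$. Hence, up to the probability of a negligible event,

$$
\mathbb P(M_N\le a-2\delta)\le(1-r^{\varepsilon/4})^{J/2}\le\exp(-r^{-\varepsilon/4}/2).
$$

Since $a<A_\zeta(0)$ and $\delta>0$ are arbitrary, the second assertion follows. □

### A.5. Proofs of Theorems 1, 2 and 3

*Proof of Theorem 2.* Combine Proposition 12 with Proposition 15 for $\zeta=0$. □

*Proof of Theorem 1.* Under either hypothesis, $\mathbb P(M_N>a)=O(r^\theta)$ for every $a>A_0(\theta)$. For smooth grains, this follows from Proposition 12, since $A_{1/k}(\theta)\to A_0(\theta)$. For balanced roses, use $k=1$ and (3).

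The level set $\{\mathcal I_0\le\theta\}$ is the compact interval $[A_0(0),A_0(\theta)]$. A closed set disjoint from it lies at positive distance from it. By the preceding bound and part 2 of Theorem 2, $M_N$ belongs to such a set with probability $O(r^\theta)$. This is the upper bound of the LDP.

For the lower bound, let $\mathcal I_0(a)=\theta<\infty$, so that $a=A_0(\theta)$. Given $\varepsilon>0$, choose $\theta'>\theta$ with $A_0(\theta')<a+\varepsilon$. By part 1 of Theorem 2,

$$
\mathbb P(|M_N-a|\le\varepsilon)\ge r^{\theta+o(1)}-O(r^{\theta'})=r^{\theta+o(1)}.\qquad\square
$$

*Proof of Theorem 3.* It suffices to construct a model with $C^k$-rectifiable grains and rose $\rho$ that satisfies (H$_{1/k}$). The LDP then follows from Propositions 12 and 15, exactly as in the preceding proof.

Construct a Cantor set $K\subset[0,1]$ as follows. At step $l\ge1$, remove from each of the $2^{l-1}$ remaining intervals a central open gap of length $\delta_l:=2^{-l}(l+1)^{-2}$. Then $|K|>1/2$. Two points of $K$ at distance more than $2^{-l}$ are separated by a gap of generation at most $l$.

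Let $\varsigma$ be a $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $b_l:=\delta_l^k/l$. For each gap $\mathfrak g$ and each $i\le n$, let $\epsilon_{i,\mathfrak g}$ be uniform in the unit ball of $\mathbb R^m$, all independently. Define

$$
\phi(u):=\sum_{i=1}^n\sum_{l\ge1}\ \sum_{\mathfrak g\text{ of generation }l}b_l\,\epsilon_{i,\mathfrak g}\,\varsigma\Big(\frac{u_i-\inf\mathfrak g}{\delta_l}\Big),\qquad u\in\mathbb R^n.
$$

The series converges uniformly. For fixed $i$, the derivatives of its terms of orders $1,\dots,k$ have disjoint supports and are $O(1/l)$. So $\phi$ is $C^k$, has a deterministic Lipschitz bound, and satisfies $\phi(0)=0$ and $D\phi=0$ on $K^n$.

Let $O$ be an independent random orthogonal map such that $O(\mathbb R^n\times\{0\})$ has law $\rho/\rho(\mathbf G_n)$. With mark $s=(O,(\epsilon_{i,\mathfrak g}))$, set

$$
Z(s):=O\{(u,\phi(u)):u\in K^n\},\qquad\Xi(s):=O\{(u,\phi(u)):u\in[0,1]^n\},\qquad f\equiv\frac{\rho(\mathbf G_n)}{|K|^n}.
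$$

Conditions (A1) and (A2) hold, with $\tilde\xi_B=f$. Since $D\phi=0$ on $K^n$, the measure $\mathscr H^n$ on $Z(s)$ is the image of Lebesgue measure on $K^n$, and the rose is $\rho$.

To check (H$_{1/k}$), fix $\zeta'\in(0,1/k)$, $O$, $u\in K^n$, and $z=O(z',z'')$ with $|z|\ge r^{\zeta'}$. Let $y=O(u,\phi(u))$. We bound the probability, over the $\epsilon_{i,\mathfrak g}$, that $\operatorname{dist}(y+z,Z(s))\le2Rr$.

This event is empty unless some $u'\in K^n$ satisfies $|u'-u-z'|\le2Rr$. Fix one such $u'$, without reference to the $\epsilon_{i,\mathfrak g}$. By the Lipschitz bound, for small $r$ the event implies

$$
|\phi(u')-\phi(u)-z''|\le Cr\qquad\text{and}\qquad|u'-u|\ge r^{\zeta'}/C.
$$

By the second inequality, for some $i$ the points $u_i$ and $u_i'$ are separated by a gap $\mathfrak g$ whose coefficient is $b\ge r^{k\zeta'+o(1)}$. Given all variables except $\epsilon_{i,\mathfrak g}$, the vector $\phi(u')-\phi(u)$ is uniform in a ball of radius $b$. The probability is thus at most $(Cr/b)^m$. This tends to $0$ uniformly, because $k\zeta'<1$. Integrating over $O$ and $u$ proves (H$_{1/k}$).

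Finally, let $\sigma=0$ and let $\rho$ be unbalanced, so that $\mu_1>\mu_d$. For small $\varepsilon>0$, the vector $(1+\varepsilon,1,\dots,1,1-\varepsilon)$ is admissible in (2) with $\zeta=1/k$ and $\theta=0$. By (1), it gives a strictly larger value than $(1,\dots,1)$. □

### A.6. Almost sure convergence in Corollary 4

Fix $\varepsilon>0$, and take $\delta<\varepsilon$ from Lemma 8(b) with $\varphi=1$ and $b=d+1$. Put $N_l:=\lfloor q^l\rfloor$. By regular variation, we can choose $q>1$ such that, for large $l$ and $N_l\le N'\le N_{l+1}$,

$$
N'\le(1+\delta)N_l,\qquad|r_{N'}-r_{N_l}|\le\delta r_{N_l}.
$$

Since $L_N/\log\log N\to\infty$, the series $\sum_lr_{N_l}^c$ converges for every $c>0$. Theorem 1 and the Borel–Cantelli lemma give $M_{N_l}\to A_0(0)$ almost surely.

Now apply Lemma 8(b), with $N=N_l$, at the $O(r_{N_l}^{-d})$ points of a $\delta r_{N_l}$-net of $D$. Almost surely, for large $l$,

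$$
\max_{N_l\le N'\le N_{l+1}}\ \sup_{x\in D}|X^1(x;r_{N'},N')-X_{N_l}(x)|\le2\varepsilon.
$$

The field $X_{N'}$ equals $X^1(\cdot\,;r_{N'},N')$ times a deterministic factor $1+O(\delta)$. Hence $\limsup_N|M_N-A_0(0)|\le C\varepsilon$ almost surely, and $\varepsilon$ is arbitrary. □
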